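# All-or-Nothing Manipulation in Egalitarian Judgment Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Egalitarian judgment aggregation rules can reward agents who lie. Botan, De Haan, Slavkovik and Terzopoulou placed the manipulation problem for the rules MaxHam and MaxEq in $\Sigma_2^p$ and left hardness open. We show that their bound is tight under five standard extensions of Hamming preferences. For every rule with the maximin property, and on logically independent issues, it is $\Sigma_2^p$-hard to tell whether an agent can make her own judgment the unique outcome, or loses on exactly half of the issues whatever she reports. The same holds for every rule with the equity property under a single constraint, namely that some issue be accepted. It follows that manipulating minimax approval voting is $\Sigma_2^p$-complete. We then show that three agents suffice for hardness on arbitrary agendas, and that no-show and antipodal manipulation of MaxEq are $\Theta_2^p$-complete on such agendas.

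## 1 Introduction

In judgment aggregation, a group must settle a list of yes/no issues on the basis of its members' opinions (List and Pettit, 2002). Botan et al. (2021) formalised two egalitarian ways of doing so. The *maximin property* asks that the least satisfied agent be as satisfied as possible, and leads to the rule MaxHam. The *equity property* asks that the agents' levels of satisfaction be as close as possible, and leads to the rule MaxEq.

For example, think of a housing cooperative that votes on a list of unrelated repairs and adopts the plan that is best for its unhappiest member. A member who dislikes the likely plans may try to knock them out, by reporting an opinion that is far from all of them but close enough to her favourite. How difficult is it for her to find out whether such a report exists?

Botan et al. showed that this question lies in $\Sigma_2^p$ for MaxEq, noted that the same goes for MaxHam, and gave an encoding in disjunctive Answer Set Programming. They left lower bounds open. Our main result is that their upper bound cannot be improved, even when the stakes are very high and the agenda has next to no logical structure. It is $\Sigma_2^p$-hard to distinguish an agent who can obtain exactly her own judgment from one who loses on exactly half of the issues whatever she does. This holds for all maximin rules on independent issues, and for all equity rules once the judgment rejecting everything is excluded. One profile works for all these rules, so tie-breaking is irrelevant.

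We also examine the limits of this result. For MaxHam on independent issues, larger constant fractions than one half can be detected in polynomial time, and so can any manipulation when the number of agents is fixed. For MaxEq, the single constraint cannot be dropped from the all-or-nothing statement.

The complexity of manipulation in judgment aggregation was first studied by Endriss et al. (2012). The closest result to ours is that of De Haan (2017), who proved $\Sigma_2^p$-completeness for the Kemeny rule. Logical constraints are essential there, since on independent issues that rule is issue-wise majority. In voting, Fitzsimmons and Hemaspaandra (2021) proved $\Sigma_2^p$-completeness for a variant of the Slater rule with weighted candidates. They point out the obstacle that we also face: when any ballot may be cast, all structure must come from the other voters. On independent issues MaxHam is *minimax approval voting* (Brams et al., 2007). Baumeister et al. (2015) and Yang (2023) studied strategic behaviour under this and related committee rules, but we know of no earlier $\Sigma_2^p$-hardness result for its manipulation.

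Section 2 recalls the model, and Section 3 introduces a common weakening of the two egalitarian properties. Section 4 presents our results on manipulation, while Section 5 treats two restricted forms of it. The main theorem is proved in the Appendix.

## 2 Basic Model

We use the framework of Botan et al. (2021). An *agenda* $\Phi$ is a list of $m$ propositional formulas, called *issues*. The set $\mathcal J(\Phi)\subseteq\{0,1\}^m$ of *admissible judgments* contains the vectors of truth values that these formulas can take together. A *profile* $\boldsymbol J=(J_1,\dots,J_n)$ lists an admissible judgment for each agent, and a *rule* $F$ maps each profile to a nonempty set of admissible judgments, its *outcomes*. We write $\boldsymbol J_{-i}$ for the profile without agent $i$, and $(\boldsymbol J_{-i},B)$ for the profile in which she reports $B$. The *antipode* $\overline J$ differs from $J$ on every issue.

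The *free agenda* consists of variables $p_1,\dots,p_m$, so all judgments are admissible. The *almost free agenda* has $p_m\vee\bigwedge_{j<m}\neg p_j$ in place of $p_m$, which excludes only the all-zero judgment.

More generally, let $\Gamma(p_1,\dots,p_m)$ be a formula with a known model $J$. Take as the $j$th issue $\Gamma\to p_j$ if $J$ accepts $p_j$, and $\Gamma\wedge p_j$ otherwise. The admissible judgments are then exactly the models of $\Gamma$ (cf. Endriss et al., 2016). We may thus specify an agenda through its admissible judgments whenever a short formula describes them.

Agent $i$ prefers judgments $J$ with a smaller Hamming distance $H(J_i,J)$. To deal with ties, this preference is extended to a relation $\succ_i$ on nonempty sets. We only require the following.

- **(E1)** If $X\succ_i Y$, then some member of $X$ is strictly better than some member of $Y$.
- **(E2)** If all members of $X$ are strictly better than all members of $Y$, then $X\succ_i Y$.

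Say that a nonempty set *dominates* another if all its members are at least as good as all members of the other, with at least one comparison strict. We call the next five extensions *standard*. Each satisfies (E1) and (E2). We have $X\succ_iY$ under:

- the *optimistic* extension if the best member of $X$ is strictly better than the best member of $Y$, and the *pessimistic* one if this holds for the worst members (Duggan and Schwartz, 2000);
- the *decisive* extension if some $J\in X$ is strictly better than some $J'\in Y$ with $\{J,J'\}\not\subseteq X\cap Y$ (Botan et al., 2021);
- the extension of Kelly (1977) if $X$ dominates $Y$;
- the extension of Gärdenfors (1976) if $X\subsetneq Y$ and $X$ dominates $Y\setminus X$, or $Y\subsetneq X$ and $X\setminus Y$ dominates $Y$, or neither set contains the other and $X\setminus Y$ dominates $Y\setminus X$.

Our $\Sigma_2^p$-hardness proofs start from the complete problem $\mathrm{QSAT}_2$ (Stockmeyer, 1976; Wrathall, 1976). An instance is a formula $\varphi(u,v)$ over two lists of variables. It is *positive* if $\varphi(u,\cdot)$ is unsatisfiable for some value of $u$, and *negative* otherwise. We always assume that $\varphi$ itself is satisfiable, as we can add a variable $u_0$ to $u$ and pass to $u_0\vee\varphi$. Finally, $\Theta_2^p$ is the class of problems solvable in polynomial time with nonadaptive queries to an NP oracle.

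## 3 Egalitarian Axioms and Rules

Given a profile, the *radius* of a judgment $J$ is $\max_i H(J_i,J)$, and its *inequity* is $\max_i H(J_i,J)-\min_i H(J_i,J)$. MaxHam returns all admissible judgments of minimum radius, and MaxEq all those of minimum inequity. A rule has the **maximin** property if it always returns a subset of the MaxHam outcomes, and the **equity** property if it always returns a subset of the MaxEq outcomes.

Botan et al. showed that no rule has both properties. We can nevertheless treat them together. Say that $J'$ *improves on* $J$ if it has both a strictly smaller radius and a strictly smaller inequity.

▶ A rule is **weakly egalitarian** if, in every profile, no admissible judgment improves on any of its outcomes.

Each of the two properties implies this axiom. Compromises between them, such as minimising the sum of radius and inequity, satisfy it too.

On free agendas, MaxEq has a symmetry that any hardness result must take into account.

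**Proposition 1.** *On free agendas, the set of MaxEq outcomes is closed under antipodes. Hence no agent can manipulate MaxEq there under the Kelly or the Gärdenfors extension.*

*Proof.* Since $H(J_i,\overline J)=m-H(J_i,J)$, antipodes have the same inequity. So any two outcome sets, and their differences, are closed under antipodes. The average distance from $J_i$ over a nonempty set of this kind is $m/2$. But a set that dominates another has a strictly smaller average. ∎

## 4 Strategic Manipulation

The *manipulation problem* for $F$ asks, given $\Phi$, $\boldsymbol J$ and $i$, whether $F(\boldsymbol J_{-i},B)\succ_i F(\boldsymbol J)$ for some admissible $B$. The following upper bound is essentially that of Botan et al. We include a proof that we can reuse.

**Proposition 2.** *Under each standard extension, the manipulation problems for MaxHam and MaxEq are in $\Sigma_2^p$.*

*Proof.* Guess a truth assignment, and with it an admissible report. Let $X$ be the new outcome set and $Y$ the truthful one. Call the three sets of distances from $J_i$ attained on $X\setminus Y$, $X\cap Y$ and $Y\setminus X$ the *signature*. Under a standard extension, whether $X\succ_iY$ can be read off the signature. An NP oracle yields the optimal radius (or inequity) in both profiles. Given these two values, $3(m+1)$ further NP queries yield the signature. ∎

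### 4.1 Free and Almost Free Agendas

Suppose that the issues are grouped in pairs. A judgment is *split* if it accepts exactly one issue of each pair. Every split judgment is at distance $m/2$ from the judgment accepting all issues.

**Theorem 1.** *From an instance of $\mathrm{QSAT}_2$ we can compute in polynomial time a profile $\boldsymbol J$ over an even number of pairs of issues, in which $J_1$ accepts all issues, such that the following hold for every weakly egalitarian rule $F$, on both the free and the almost free agenda.*

- *(a) All judgments in $F(\boldsymbol J)$ are split.*
- *(b) If the instance is negative, then for every admissible $B$, all judgments in $F(\boldsymbol J_{-1},B)$ are split.*
- *(c) If the instance is positive, then $F(\boldsymbol J_{-1},B)\subseteq\{J_1,\overline{J_1}\}$ for some admissible $B$. This outcome set equals $\{J_1\}$ if the agenda is almost free or $F$ has the maximin property.*

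The proof is in the Appendix, and we outline it here. The other agents favour certain split judgments that encode the models of a formula, with $J_1$ close behind. To win, agent 1 must be far from all these judgments at once. This resembles the covering radius problem for codes (McLoughlin, 1984), except that our code is not given: it must be enforced by the other agents' opinions.

Enforcing it takes several copies of each variable. Agent 1 can treat the copies differently, so her report acts as an integer weighting of the variables rather than as a truth assignment. We therefore first prove that separating the models of a formula from a threshold with small integer weights is $\Sigma_2^p$-hard. Hadamard matrices then let the other agents put that threshold in the right place.

**Corollary 1.** *Under any extension satisfying (E1) and (E2), manipulation is $\Sigma_2^p$-hard for every maximin rule on free agendas, and for every weakly egalitarian rule on almost free agendas. Under the standard extensions, it is $\Sigma_2^p$-complete for MaxHam on free agendas and for MaxEq on almost free agendas.*

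*Proof.* In a positive instance, agent 1 can manipulate by (a), (c) and (E2). In a negative one she cannot, by (a), (b) and (E1). Membership is Proposition 2. ∎

So, unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time procedure with access to a SAT solver can replace the disjunctive encoding of Botan et al.

Minimax approval voting is often used with a prescribed committee size $k$. Ballots are then arbitrary, and the radius is minimised over judgments accepting exactly $k$ issues.

**Corollary 2.** *Under each standard extension, manipulation of minimax approval voting by one voter is $\Sigma_2^p$-complete, both without a prescribed committee size and with size $m/2$.*

*Proof.* The first case is in Corollary 1. For the second, negate both issues in half of the pairs, in all judgments of Theorem 1. Distances are preserved, split judgments stay split, and $J_1$ now accepts $m/2$ issues. So in (a), (b) and (c) all MaxHam outcomes have size $m/2$, and are therefore exactly the optimal committees of that size. Membership follows as in Proposition 2. ∎

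Proposition 1 shows that Corollary 1 fails for MaxEq on free agendas under two of the standard extensions. Under the other three, hardness survives.

**Proposition 3.** *On free agendas, manipulation of MaxEq is $\Sigma_2^p$-complete under the optimistic, the decisive, and the pessimistic extension.*

*Proof.* Membership is Proposition 2. By Proposition 1, the outcome set in Theorem 1(c) is $\{J_1,\overline{J_1}\}$. An optimistic or decisive agent 1 prefers it to any set of split judgments, and in negative instances she cannot manipulate. The pessimistic case needs a different truthful judgment and is treated in Appendix A.3. ∎

Say that an agent can *gain* $g$ if, for some report, every new outcome is at least $g$ closer to her than every truthful outcome. By Theorem 1, detecting a gain of $m/2$ under MaxHam is $\Sigma_2^p$-hard on free agendas. Unless $\mathrm P=\mathrm{NP}$, we can neither raise the fraction $1/2$ nor fix the number of agents.

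**Proposition 4.** *On free agendas, the following can be decided in polynomial time:*

- *(a) for fixed rational $\varepsilon>0$, whether an agent can gain $(1/2+\varepsilon)m$ under MaxHam;*
- *(b) for fixed $n$, the manipulation problem for MaxHam or MaxEq under a standard extension.*

*Proof.* (a) By Hoeffding's inequality, a uniformly random judgment is at distance at least $(1/2+\varepsilon)m$ from a given one with probability at most $e^{-2\varepsilon^2m}$. If $n<2^{2\varepsilon^2m}$, some judgment thus has radius below $(1/2+\varepsilon)m$. Then so do all truthful outcomes, and the answer is no. Otherwise $2^m\le n^{1/(2\varepsilon^2)}$, and we can enumerate all reports and outcomes.

(b) Group together the issues on which each agent's opinion is constant, obtaining at most $2^n$ classes. Up to permutations within classes, there are at most $(m+1)^{2^n}$ reports. Each report refines the partition into at most $2^{n+1}$ classes. The distances from a judgment to all members of both profiles depend only on how many issues it accepts in each refined class. Enumerating these numbers gives the signature. ∎

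### 4.2 Small Groups

Once logical constraints are allowed, both limits in Proposition 4 disappear.

**Theorem 2.** *Fix $0<\varepsilon<1$ and a weakly egalitarian rule. On arbitrary agendas with three agents, it is $\Sigma_2^p$-hard to distinguish the following cases, given that all truthful outcomes lie at the same distance $D\ge(1-\varepsilon)m$ from $J_1$:*

- *agent 1 can make $J_1$ the unique outcome;*
- *no report of agent 1 yields an outcome at distance less than $D$ from $J_1$.*

*For maximin rules, two agents suffice.*

*Proof.* Take an instance $\varphi(u,v)$. By adding a variable $w$ to $u$ and replacing every old variable $y$ by $y\oplus w$, we may assume that $\varphi(\overline u,\overline v)=\varphi(u,v)$. By padding, let $u$ and $v$ both have length $q\geq1$. Put $z=\lceil(13q+2)/\varepsilon\rceil$. The issues form six blocks, and the admissible judgments are as follows, where a single 0 or 1 fills its block.

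| Block size | $z$ | $4q$ | $2q$ | $3q$ | $3q+1$ | $q+1$ |
|---|---|---|---|---|---|---|
| $J_1$ | 1 | 0 | 0 | 0 | 0 | 1 |
| $J_2$ | 0 | 0 | 0 | 0 | 1 | 0 |
| $J_3$ | 1 | 1 | 0 | $1^q0^{2q}$ | 0 | 0 |
| $B_u$, for all $u$ | 1 | $uu\bar u\bar u$ | 0 | 1 | 0 | 0 |
| $C_{u,v}$, if $\varphi(u,v)$ holds | 0 | $uu\bar u\bar u$ | $v\bar v$ | 0 | 0 | 0 |

We call those in the last row *$C$-judgments*. The relevant distances are:

| | $J_2$ | $J_3$ | $B_u$ |
|---|---|---|---|
| $J_1$ | $z+4q+2$ | $6q+1$ | $6q+1$ |
| $C_{u',v}$ | $6q+1$ | $z+4q$ | $z+4q+4H(u,u')$ |
| $J_2$ | $0$ | $z+8q+1$ | $z+8q+1$ |
| $J_3$ | $z+8q+1$ | $0$ | $4q$ |

Every $C$-judgment is at distance $D=z+4q+1\ge(1-\varepsilon)m$ from $J_1$. The profile is $(J_1,J_2,J_3)$. Because of agents 2 and 3, all judgments other than the $C$-judgments have radius at least $z+4q+2$ and inequity at least $z-2q+1$, whatever agent 1 reports.

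Suppose that her report is at a distance between $6q$ and $z+4q+1$ from some $C$-judgment. That judgment has radius at most $z+4q+1$ and inequity at most $z-2q$, so all outcomes are $C$-judgments. This covers the reports $J_1$, $J_2$ and $J_3$. It covers each $C_{u,v}$, which is at distance $6q$ from $C_{\bar u,\bar v}$. It also covers each $B_u$ for which $\varphi(u,\cdot)$ is satisfiable. So it covers the truthful report, and all reports in a negative instance.

Now suppose that $\varphi(u,\cdot)$ is unsatisfiable and that she reports $B_u$. Then $J_1$ has radius $z+4q+2$ and inequity $z-2q+1$. For $C$-judgments these values are at least $z+4q+4$ and $z-2q+3$. For the remaining judgments they are at least $z+8q+1$ and $z+4q+1$. Hence $J_1$ is the unique outcome.

For a maximin rule, remove agent 3 but keep the agenda. Under the reports $J_1$, $J_3$ and $B_u$, the above bounds on radii still hold. Under any other report, $J_2$ has radius at most $6q+1<z$. Every outcome is then $J_2$ or a $C$-judgment, and so at distance at least $D$ from $J_1$. ∎

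## 5 No-Show and Antipodal Manipulation

Botan et al. also consider two restricted forms of strategic behaviour. *No-show manipulation* means that $F(\boldsymbol J_{-i})\succ_iF(\boldsymbol J)$. *Antipodal manipulation* means that $\overline{J_i}$ is admissible and $F(\boldsymbol J_{-i},\overline{J_i})\succ_iF(\boldsymbol J)$. They show that MaxEq is susceptible to both, and remark that their $\Sigma_2^p$ bound carries over. Here the bound can be lowered, and we determine how far.

**Theorem 3.** *On arbitrary agendas and under each standard extension, deciding no-show manipulation and deciding antipodal manipulation for MaxEq are $\Theta_2^p$-complete. Hardness holds with three agents, and for every equity rule.*

*Proof.* For membership, follow the proof of Proposition 2. Nothing needs to be guessed, and one query checks whether $\overline{J_i}$ is admissible. All queries can be made nonadaptive by asking them for each of the $(m+1)^2$ possible pairs of optimal values.

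For hardness, take a satisfiable formula over $q$ variables. Deciding whether the largest number of true variables in a model is odd is $\Theta_2^p$-complete (Krentel, 1988; Wagner, 1990). By adding two variables that must be true, we may assume that this number is positive. Write $|\alpha|$ for the number of true variables in $\alpha$. We use six large blocks of $L=3q+2$ issues, each shown below as one digit, and $3q+1$ further issues. The admissible judgments are:

| | Large blocks | Further issues |
|---|---|---|
| $J_1$ | 001111 | $1^q\;1^q\;1^q\;1$ |
| $\overline{J_1}$ | 110000 | $0^q\;0^q\;0^q\;0$ |
| $J_2$ | 011000 | $1^q\;0^q\;1^q\;0$ |
| $J_3$ | 000110 | $0^q\;0^q\;0^q\;0$ |
| $J^*$ | 100001 | $0^q\;1^q\;0^q\;0$ |
| $C_\alpha$, for each model $\alpha$ | 000000 | $\alpha\;\bar\alpha\;0^q\;y_\alpha$ |

Here $y_\alpha=|\alpha|\bmod 2$, and the profile is $(J_1,J_2,J_3)$.

For each of the first four judgments, the distances to $J_2$ and $J_3$ differ by at least two large blocks, and hence by more than $L$ overall. Counted in large blocks, the distances to the three agents are $(4,2,2)$ for $C_\alpha$ and $(4,4,4)$ for $J^*$. So only $J^*$ has inequity below $L$, and it is the unique truthful outcome.

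Next, observe that
$$H(J_3,C_\alpha)=H(\overline{J_1},C_\alpha)=H(J_2,C_\alpha)-2(q-|\alpha|),$$
while $H(J_2,J^*)-H(J_3,J^*)=2q$. Whether agent 1 abstains or reports $\overline{J_1}$, every outcome is therefore some $C_\alpha$ with $|\alpha|$ maximum. Since $H(J_1,C_\alpha)=H(J_1,J^*)-y_\alpha$, she benefits exactly when that maximum is odd. ∎

## 6 Conclusion

We have shown that the $\Sigma_2^p$ upper bound for manipulating MaxHam and MaxEq is tight. Unlike for the Kemeny rule, the difficulty does not depend on a complex agenda: the opinions of the other agents can do the work of logical constraints.

These are worst-case results, and the number of agents in Theorem 1 is a polynomial of high degree. It would be interesting to know how small a group suffices on free agendas. Our proofs also use that the rules react to very small differences in radius and inequity. How much approximation the hardness can withstand is a question for future work.

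## A Appendix

We prove Theorem 1 and the remaining case of Proposition 3. From now on, acceptance and truth are written as $+1$, and rejection and falsity as $-1$. Thus $J_1$ is the all-ones vector $\mathbf 1$, and the antipode of $x$ is $-x$.

### A.1 Separation with small weights

A *weighting* of a set $V$ of variables is an integer vector $\beta\in\{-9,\dots,9\}^V$.

**Lemma 1.** *Let $\varphi(u,v)$ be an instance of $\mathrm{QSAT}_2$ with $u=(u_1,\dots,u_q)$, $q\ge1$, and let $\theta=152q$. We can construct in polynomial time a satisfiable CNF formula $\psi$, with four distinct variables per clause, over a set $V$ of even size at least $114q$, such that:*

- *if the instance is positive, some weighting $\beta$ has $\beta\cdot d\ge\theta+20$ for all models $d$ of $\psi$;*
- *if it is negative, every weighting $\beta$ has $\beta\cdot d\le\theta$ for some model $d$ of $\psi$.*

*Proof.* A *cell* consists of six variables $a_1,\dots,a_4,b_1,b_2$. An assignment to a cell has *type 0* if exactly one $a_j$ is $-1$ and $b_1=-b_2$. It has *type 1* if exactly one $a_j$ is $+1$ and $b_1=b_2=1$. Its *value* under a weighting is its inner product with that weighting.

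We first show that under any weighting of a cell, some assignment of type 0 or 1 has value at most 8. Let $s$, $\beta_{\max}$ and $\beta_{\min}$ be the sum, maximum and minimum of the weights of $a_1,\dots,a_4$. Some assignment of type 0 has value at most $s-2\beta_{\max}$, and some assignment of type 1 has value at most $18-s+2\beta_{\min}$. If $\beta_{\max}>\beta_{\min}$, these bounds add up to at most 16. Otherwise all four weights equal an integer $j$, and the bounds are $2j$ and $18-2j$. In both cases one of them is at most 8.

On the other hand, the weighting $(4,4,4,4,9,9)$ gives value 8 to all assignments of type 0 and value 10 to all of type 1. The weighting $(5,5,5,5,9,9)$ does the reverse.

Now introduce 19 cells for each $u_i$. Call an assignment to all cells *valid* if every cell has type 0 or 1 and $\varphi(u,\cdot)$ is satisfiable, where $u_i$ is true exactly when most of its cells have type 1. Given a value of $v$ as a witness, a polynomial-size circuit checks validity. The usual encoding of this circuit gives a formula $\chi$ in 3CNF, with auxiliary variables, whose models restrict to exactly the valid assignments. By padding, we may assume that each clause has three distinct variables.

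We make the auxiliary variables symmetric. Take a new auxiliary variable $e$, and replace each clause $c$ of $\chi$ by $c\vee e$ and $c'\vee\neg e$, where $c'$ is $c$ with its auxiliary literals negated. Call the result $\psi$, adding an unused auxiliary variable if needed to make $|V|$ even. The models of $\psi$ still restrict to exactly the valid assignments, and negating all auxiliary variables maps models to models. As $\varphi$ is satisfiable, so is $\psi$.

Suppose that $\varphi(u^*,\cdot)$ is unsatisfiable. Give weight 0 to the auxiliary variables, and give each cell of $u_i$ the weighting above under which the type matching $u^*_i$ has value 8. Every model encodes some $u\ne u^*$, so at least ten of its cells have value 10. Its total value is at least $8\cdot19q+20=\theta+20$.

Suppose instead that the instance is negative, and take any weighting. In each cell, choose an assignment of type 0 or 1 with value at most 8. The result is valid, so it extends to a model. After negating all auxiliary variables if necessary, these contribute at most 0. The total is at most $\theta$. ∎

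### A.2 Proof of Theorem 1

Take $\psi$, $V$ and $\theta$ from Lemma 1, and let $K=2^k$ be the least power of two with $K\ge9|V|$. We proceed in four stages.

**(i) The issues.** Pairing issues is a device that goes back to Frances and Litman (1997), and it is also used by Botan et al. We create:

- nine pairs for each variable in $V$, called its *copies*;
- $K-\theta$ *reference pairs*, noting that $K-\theta\ge874$;
- five *buffers* of $K^2$ pairs each.

The number $m/2$ of pairs is even. If a judgment $x$ has entries $x_p,x'_p$ on the pair $p$, let
$$\sigma_p(x)=\tfrac12(x_p+x'_p),\qquad \delta_p(x)=\tfrac12(x_p-x'_p).$$
One of these numbers is $0$ and the other is $\pm1$. We say that $x$ *splits* $p$ if $\sigma_p(x)=0$.

A *form* with *support* $Q$ is a sum that contains, for each pair $p\in Q$, exactly one of the terms $\pm\sigma_p,\pm\delta_p$. These four terms are just the functions $\frac12(\pm x_p\pm x_p')$. So the forms supported on all pairs are exactly the functions
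$$f_A(x)=-\tfrac12A\cdot x=H(A,x)-\tfrac m2$$
for judgments $A$, and we may specify a judgment by giving its form.

A *filler* is a form $\sum_{p\in Q}\pm\sigma_p$ in which the numbers of plus and minus signs differ by at most one. It vanishes on split judgments. At $\pm\mathbf 1$ it vanishes if $|Q|$ is even, and has absolute value 1 otherwise.

**(ii) The buffers.** We use the classical discrepancy bound for Hadamard matrices, which Charikar et al. (2011) also employ in a hardness proof. Let $W$ and $S$ be the $k$th Kronecker powers of
$$\begin{pmatrix}-1&1&1&1\\1&-1&1&1\\1&1&-1&1\\1&1&1&-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&1&-1&-1\\1&-1&-1&1\end{pmatrix},$$
respectively. Each has $K^2$ orthogonal rows of Euclidean length $K$, and the first row of $S$ is all ones.

**Lemma 2.**

- *(a) For every $y\in\{\pm1\}^{K^2}$, some row $w$ of $W$ has $|w\cdot y|\ge K$.*
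- *(b) For all rows $w$ of $W$ and $s$ of $S$, we have $|w\cdot s|=K$.*
- *(c) For every $c\in\{-1,0,1\}^{K^2}$, some row $s$ of $S$ has $|c\cdot s|\le K$.*

*Proof.* By orthogonality, the average of $(w\cdot y)^2$ over the rows of $W$ is $\|y\|^2=K^2$, and the average of $(c\cdot s)^2$ over the rows of $S$ is $\|c\|^2\le K^2$. This gives (a) and (c). Part (b) holds for $k=1$ by inspection, and inner products multiply under Kronecker products. ∎

For a buffer $G$, let $x_G$ and $x'_G$ list the first and the second entries of $x$ on its pairs. A *buffer form* on $G$ is a form $\frac12(\pm w\cdot x_G\pm w'\cdot x'_G)$, where $w$ and $w'$ are rows of $W$.

A *codeword* for a model $d$ of $\psi$ is a split judgment with $\delta_p=1$ on all reference pairs and $\delta_p=d(y)$ on all copies of each variable $y$. It is *flat* if, on each buffer $G$, the vector $(\delta_p)_{p\in G}$ is a row of $S$ up to sign. Flat codewords exist because $\psi$ is satisfiable. A judgment is *regular* if it is split and $\delta_p$ is constant on the reference pairs. Note that $x$ is regular exactly when $-x$ is.

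**(iii) The other agents.** The following forms are called *tests*. The pairs occurring in any one test are distinct.

- *Pair tests:* $\pm(\sigma_p+\sigma_r+\sigma_s-\sigma_t)$, for any four pairs.
- *Anchor tests:* $-\sum_{p\in Q}\delta_p-\sum_{p\in Q'}\sigma_p$, for any disjoint sets $Q,Q'$ of twelve reference pairs each.
- *Equality tests:* $\delta_p-\delta_r$, for any two reference pairs and for any two copies of one variable, in either order.
- *Clause tests:* $-(\epsilon_1\delta_{p_1}+\dots+\epsilon_4\delta_{p_4}+\delta_r+\delta_s)$, for each clause of $\psi$. Here $p_j$ is any copy of the variable of the $j$th literal, $\epsilon_j=\pm1$ is the sign of that literal, and $r,s$ are any reference pairs.
- *Double tests:* sums of two basic tests with disjoint supports, where the *basic* tests are the equality and clause tests.

The support of a test $\ell$ has even size and meets at most four buffers. Fix a buffer $G_\ell$ that it avoids. An even number of pairs lie outside both the support and $G_\ell$, and we fix a filler $g_\ell$ on them. For each test $\ell$ and each buffer form $h$ on $G_\ell$, we create two agents, with the forms
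$$\ell+h+g_\ell\qquad\text{and}\qquad\ell+h-g_\ell .$$
These agents make up $\boldsymbol J_{-1}$. Tests involve at most 24 pairs and each buffer has $4K^4$ buffer forms, so the construction takes polynomial time.

For any $x\in\{\pm1\}^m$, admissible or not, define
$$\lambda(x)=\max_{i\ne1}H(J_i,x)-\tfrac m2-K .$$
Given a test $\ell$, Lemma 2(a) provides a buffer form $h$ on $G_\ell$ with $h(x)\ge K$, and one of $\pm g_\ell(x)$ is nonnegative. Hence
$$\lambda(x)\ge\ell(x)\quad\text{for every test }\ell. \tag{1}$$

**Claim 1.** *Every flat codeword $x$ has $\lambda(x)\le0$ and $\lambda(-x)\le12$. Moreover, $\lambda(\mathbf 1)\le2$ and $\lambda(-\mathbf 1)\le12$.*

*Proof.* At a flat codeword and at $\mathbf 1$, all $g_\ell$ vanish, and all buffer forms lie in $[-K,K]$ by Lemma 2(b). At a codeword, pair and equality tests are $0$ and anchor tests are $-12$. Clause tests lie in $[-6,0]$, as each clause has a true literal. So all tests lie in $[-12,0]$. At $\mathbf 1$, pair tests are $\pm2$, anchor tests are $-12$, and all others are $0$. The bounds follow, since forms change sign under $x\mapsto-x$. ∎

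In particular, every agent is within distance $m/2+K+2<m$ of $\mathbf 1$. So the profile is also admissible on the almost free agenda.

**Claim 2.** *Every $x$ has $\max\{\lambda(x),\lambda(-x)\}\ge12$.*

*Proof.* A pair can be judged in four ways, so $x$ judges some 24 reference pairs identically. An anchor test on these pairs has value $\pm12$ at $x$. Apply (1) to $x$ or $-x$. ∎

**Claim 3.** *If $x$ is not regular, then $\lambda(x)\ge1$. If $x\ne\pm\mathbf 1$ leaves at least three pairs unsplit, then $\lambda(x)\ge3$.*

*Proof.* If $x$ is split but not regular, an equality test has value 2. So suppose that $x$ is not split, and let $n_+$ and $n_-$ count the pairs with $\sigma=1$ and $\sigma=-1$. Pair tests come with both signs, so we may assume that $n_+\ge n_-$. Consider the test $\sigma_p+\sigma_r+\sigma_s-\sigma_t$.

- If $x=\mathbf 1$, its value is 2.
- If $x\neq\mathbf 1$ and $n_+\ge3$, choose pairs with $\sigma_p=\sigma_r=\sigma_s=1$ and $\sigma_t\le0$. The value is at least 3.
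- If $n_+=2$ and $n_-\ge1$, choose pairs with $\sigma_p=\sigma_r=1$, $\sigma_s=0$ and $\sigma_t=-1$. The value is 3.
- Otherwise $n_++n_-\le2$. Choose $p$ with $\sigma_p=1$ and three split pairs. The value is 1.

Both statements now follow from (1). ∎

**Claim 4.** *If $\lambda(x)\le2$ and $x\ne\mathbf 1$, then $x$ is within distance 16 of a codeword.*

*Proof.* Anchor tests have value 12 at $-\mathbf 1$, so $x\ne-\mathbf 1$. By Claim 3, the set $E$ of unsplit pairs has size at most 2.

A basic test avoiding $E$ is, at $x$, a sum of an even number of terms $\pm1$. If it is positive, it is thus at least 2. If there is such a positive test, choose one and add its support to $E$. Now $|E|\le8$, and no basic test avoiding $E$ is positive, since otherwise a double test would have value at least 4.

By the equality tests, outside $E$ the value $\delta_p(x)$ is constant on the reference pairs and on the copies of each variable. On the reference pairs it is $+1$, or else an anchor test avoiding $E$ would have value 12. Each variable has nine copies, and hence one outside $E$, so we obtain an assignment $d$ to $V$. If $d$ falsified a clause, a clause test avoiding $E$ would have value 2. So $d$ is a model, and $x$ agrees outside $E$ with a codeword for $d$. ∎

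**(iv) The reports.** For a report $B$, put $\lambda_B(x)=\max\{\lambda(x),f_B(x)-K\}$. Since $H(A,-x)=m-H(A,x)$ for all $A$, in the profile $(\boldsymbol J_{-1},B)$ the judgment $x$ has
$$\text{radius }\ \tfrac m2+K+\lambda_B(x)\qquad\text{and inequity }\ 2K+\lambda_B(x)+\lambda_B(-x). \tag{2}$$
Call $B$ *blocked* if $|f_B(x)|\le K$ for some flat codeword $x$.

**Claim 5.** *If $B$ is blocked, then all judgments in $F(\boldsymbol J_{-1},B)$ are regular.*

*Proof.* Let $x$ be a flat codeword with $|f_B(x)|\le K$. It is admissible on both agendas. By Claim 1, $\lambda_B(x)\le0$ and $\lambda_B(x)+\lambda_B(-x)\le12$. If $y$ is not regular, then neither is $-y$. Claims 2 and 3 then give $\lambda_B(y)\ge1$ and $\lambda_B(y)+\lambda_B(-y)\ge13$. By (2), $x$ improves on $y$. ∎

*Part (a).* The form $f_{\mathbf 1}$ vanishes on split judgments. So the truthful report is blocked, and Claim 5 applies.

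*Part (b).* We show that in a negative instance every report $B$ is blocked. On split judgments, $f_B=\sum_pc_p\delta_p$ with all $c_p\in\{-1,0,1\}$. Summing the $c_p$ over the copies of each variable gives a weighting $\beta$. Summing them over the reference pairs gives a number $\rho$ with $|\rho|\le K-\theta$.

If $\rho\ge0$, use Lemma 1 to choose a model $d$ with $\beta\cdot d\le\theta$. If $\rho<0$, apply the lemma to $-\beta$ and choose a model with $\beta\cdot d\ge-\theta$. Since $|\beta\cdot d|\le9|V|\le K$, in both cases
$$|\rho+\beta\cdot d|\le K.$$

This sum is the contribution of the reference pairs and the copies to $f_B$ at any codeword for $d$. We now fill in the buffers one at a time. For each, Lemma 2(c) provides a row of $S$ whose contribution has absolute value at most $K$. Choose its sign so that the product of this contribution and the running total is not positive. The total then stays in $[-K,K]$. We end with a flat codeword $x$ with $|f_B(x)|\le K$, and Claim 5 applies.

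*Part (c).* In a positive instance, take the weighting $\beta$ from Lemma 1. Let $B$ be the judgment whose form consists of:

- the term $\delta_p$ on every reference pair;
- the term $\operatorname{sign}(\beta(y))\,\delta_p$ on $|\beta(y)|$ copies of each variable $y$;
- a filler on all remaining pairs.

Then $|f_B(\pm\mathbf 1)|\le1$. In particular $B\ne-\mathbf 1$, so $B$ is admissible on both agendas. By Claim 1,
$$\lambda_B(\mathbf 1)\le2\qquad\text{and}\qquad\lambda_B(\mathbf 1)+\lambda_B(-\mathbf 1)\le14 .$$

At any codeword for a model $d$, flat or not, $f_B$ equals $K-\theta+\beta\cdot d\ge K+20$. Changing one issue changes $f_B$ by 1, so $f_B\ge K+4$ within distance 16 of a codeword. Together with Claim 4, this shows that
$$\lambda_B(y)\ge3\quad\text{for all }y\ne\mathbf 1 .$$
For $y\ne\pm\mathbf 1$ this bound applies to both $y$ and $-y$, so Claim 2 gives $\lambda_B(y)+\lambda_B(-y)\ge15$. By (2), $\mathbf 1$ improves on every such $y$. Hence $F(\boldsymbol J_{-1},B)\subseteq\{\mathbf 1,-\mathbf 1\}$.

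Finally, $-\mathbf 1$ is inadmissible on the almost free agenda. It also has a strictly larger radius than $\mathbf 1$, so no maximin rule selects it. This completes the proof of Theorem 1. ∎

### A.3 The pessimistic case of Proposition 3

Use the free agenda and keep $\boldsymbol J_{-1}$. Give agent 1 the truthful judgment with form $\delta_p+\delta_r+g$, where $p,r$ are reference pairs and $g$ is a filler on all other pairs. This form is $\pm2$ on regular judgments and $0$ at $\pm\mathbf 1$. In particular, the truthful report is blocked.

By Claim 5 and Proposition 1, under any blocked report the MaxEq outcomes are regular and closed under antipodes. Her worst outcome is then at distance exactly $m/2+2$. In a negative instance all reports are blocked, so she cannot manipulate. In a positive instance she can obtain $\{\mathbf 1,-\mathbf 1\}$, and both of these judgments are at distance $m/2$ from her. ∎

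## References

- D. Baumeister, S. Dennisen, and L. Rey. 2015. Winner determination and manipulation in minisum and minimax committee elections. In *Proc. ADT*.
- S. Botan, R. de Haan, M. Slavkovik, and Z. Terzopoulou. 2021. Egalitarian judgment aggregation. In *Proc. AAMAS*. arXiv:2102.02785.
- S. J. Brams, D. M. Kilgour, and M. R. Sanver. 2007. A minimax procedure for electing committees. *Public Choice* 132.
- M. Charikar, A. Newman, and A. Nikolov. 2011. Tight hardness results for minimizing discrepancy. In *Proc. SODA*.
- J. Duggan and T. Schwartz. 2000. Strategic manipulability without resoluteness or shared beliefs: Gibbard-Satterthwaite generalized. *Social Choice and Welfare* 17.
- U. Endriss, U. Grandi, R. de Haan, and J. Lang. 2016. Succinctness of languages for judgment aggregation. In *Proc. KR*.
- U. Endriss, U. Grandi, and D. Porello. 2012. Complexity of judgment aggregation. *Journal of Artificial Intelligence Research* 45.
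- Z. Fitzsimmons and E. Hemaspaandra. 2021. Kemeny consensus complexity. In *Proc. IJCAI*. arXiv:2105.08540.
- M. Frances and A. Litman. 1997. On covering problems of codes. *Theory of Computing Systems* 30.
- P. Gärdenfors. 1976. Manipulation of social choice functions. *Journal of Economic Theory* 13.
- R. de Haan. 2017. Complexity results for manipulation, bribery and control of the Kemeny judgment aggregation procedure. In *Proc. AAMAS*. arXiv:1608.02406.
- J. S. Kelly. 1977. Strategy-proofness and social choice functions without single-valuedness. *Econometrica* 45.
- M. W. Krentel. 1988. The complexity of optimization problems. *Journal of Computer and System Sciences* 36.
- C. List and P. Pettit. 2002. Aggregating sets of judgments: An impossibility result. *Economics and Philosophy* 18.
- A. McLoughlin. 1984. The complexity of computing the covering radius of a code. *IEEE Transactions on Information Theory* 30.
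- L. J. Stockmeyer. 1976. The polynomial-time hierarchy. *Theoretical Computer Science* 3.
- K. W. Wagner. 1990. Bounded query classes. *SIAM Journal on Computing* 19.
- C. Wrathall. 1976. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3.
- Y. Yang. 2023. Complexity of manipulating and controlling approval-based multiwinner voting. arXiv:2302.11291.
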